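\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\XX}{{\mathbb X}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\NN}{{\mathfrak N}}
\newcommand{\one}{{\rm I}}
\newcommand{\two}{{\rm II}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A common limiting co-state arc\\ in zero-sum differential games on infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
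We prove necessary conditions for saddle points of Bolza-type zero-sum differential games on infinite horizon. The data are smooth in the state, the control sets are compact, and the initial set is convex. A strategy is any map into relaxed controls with closed graph and nonempty convex values. This covers open-loop controls, continuous feedbacks, and convexified discontinuous feedbacks. Suppose that the gap between the payoffs guaranteed by two strategies tends to zero along a sequence of horizons. Then some motion generated by both strategies satisfies the Isaacs--Pontryagin minimax principle with one co-state arc for both players, and this arc is a limit of co-state arcs that vanish at those horizons. Nothing is assumed about the asymptotic behaviour of trajectories or adjoint variables, or about differentiability of the strategies or the value. Under a non-uniform overtaking criterion we obtain a common co-state arc without the condition at infinity. Examples show that a common arc may not exist if the players use different sequences of horizons or if convexity of the values is dropped.
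\end{abstract}

{\bf 49N70; 49K15; 91A23}

\bigskip

Halkin \cite{halkin} proved the Maximum Principle on infinite horizon with no boundary condition at infinity. Under assumptions of the dominating discount type, the missing condition is given by the Aseev--Kryazhimskii formula \cite{ak,av,belyakov}. Another condition goes back to Seierstad \cite{seierstad}: the co-state arc should be a limit of arcs that vanish at large times. Khlopin \cite{kh13,kh15} showed that such a \emph{limiting} arc exists, with no asymptotic assumptions, whenever the regret of the control tends to zero along a test sequence of horizons. A convexified condition holds for weaker criteria \cite{kh19}. All these results concern one decision maker. In \cite{kh15} it is proposed to use test sequences in games, and it is noted that their choice can select the equilibrium of a seemingly antagonistic game.

In a zero-sum game, the role of the Maximum Principle is played by the characteristic equations of Isaacs \cite{isaacs}. There is \emph{one} co-state arc, the controls form a saddle point of the Hamiltonian, and the adjoint equation contains no derivatives of the strategies. The classical derivations assume a smooth value function or piecewise smooth strategies \cite{isaacs,berkovitz}, \cite[Ch.~8]{bo}. On a finite horizon one may also write the Maximum Principle for each player. The two co-state arcs then agree because they have the same terminal value.

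On infinite horizon there are two obstacles. First, there is no terminal value, and the one-player theorems supply each player with a separate arc. These arcs may be incompatible (Example~\ref{ex1}). Second, the problem of one player against a nonsmooth feedback of the other has nonsmooth, possibly discontinuous, dynamics. Even for a smooth feedback, its adjoint equation contains the derivative of that feedback, which cancels only when the arc is known to be common. The value function does not help, since it need not be Lipschitz continuous without a dominating discount.

Theorem~\ref{main} removes both obstacles for strategies with closed graph and convex values. If the players share a test sequence, then along some motion generated by both strategies they share a limiting co-state arc. Theorem~\ref{halk} is the corresponding analogue of Halkin's theorem. We know of no earlier result that gives a common co-state arc on infinite horizon without asymptotic assumptions, even for open-loop saddle points. Under additional hypotheses, we deduce the Aseev--Kryazhimskii formula for games, the shadow price interpretation, and the decay of the co-state arc (Subsect.~\ref{appl}).

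The proof in \cite{kh15} rests on the Ekeland principle, which produces minima rather than saddle points. We replace it with the fixed point argument behind the two-set mean value inequality of Clarke and Ledyaev \cite{cl}. We apply that argument to two coupled motions, in which each deviating player copies the control prescribed in the other motion. Copying controls is a familiar way to compare two plays of a game \cite{es,ks}. Here the coupling and the mean value point are found together, as a single fixed point. The backtracking step is taken from \cite{kh15}.

\section{Problem statement and definitions}

Let $\TT=[0,\infty)$ and $\XX=\RR^m$. Consider the game
\begin{subequations}
\begin{gather}
 l(b)+\int_0^\infty f_0(x,u,v,t)\,dt\ \to\ \min_{b,u}\ \max_v,\\
 \dot x=f(x,u,v,t),\qquad u\in U,\quad v\in V,\qquad x(0)=b\in\CC .
\end{gather}
\end{subequations}
The first player chooses $b$ and $u$, and the second chooses $v$. The following hypotheses are in force throughout.
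\begin{itemize}
\item $U$ and $V$ are nonempty compact metric spaces, $\CC\subset\XX$ is convex, and $l:\XX\to\RR$ is locally Lipschitz continuous.
\item $f$ and $f_0$ are differentiable in $x$. The maps $f,f_0,\frac{\partial f}{\partial x},\frac{\partial f_0}{\partial x}$ are measurable in $t$, continuous in $(x,u,v)$, and bounded on bounded sets.
\item For every $T$ there is $M_T$ such that $\|f(x,u,v,t)\|\le M_T(1+\|x\|)$ for $t\le T$.
\end{itemize}

A \emph{relaxed control} is a measurable family $\eta=(\eta_t)_{t\in\TT}$ of probability measures on $U\times V$. We write $\langle g,\eta_t\rangle$ for the integral of $g$ over $(u,v)$. The set $\NN$ of relaxed controls carries the weak$^*$ topology of $L^1(\TT;C(U\times V))^*$. It is convex, compact and metrizable, and ordinary controls are dense in it \cite[Ch.~IV]{warga}. The sets $\NN_U$ and $\NN_V$ are defined in the same way. The marginals $\eta\mapsto\eta^U\in\NN_U$ and $\eta\mapsto\eta^V\in\NN_V$ are continuous and affine.

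For $b\in\XX$ and $\eta\in\NN$, let $x(b,\eta;\cdot)$ solve $\dot x=\langle f(x,\cdot,\cdot,t),\eta_t\rangle$, $x(0)=b$. Put
\[
 J(b,\eta;T)=\int_0^T\big\langle f_0(x(b,\eta;t),\cdot,\cdot,t),\eta_t\big\rangle\,dt,\qquad W(b,\eta;T)=l(b)+J(b,\eta;T).
\]
A \emph{process} is a pair $p=(b,\eta)\in\CC\times\NN$.

\begin{definition}\label{strat}
A \emph{regular strategy} of the first player consists of a point $b^*\in\CC$ and a map $\alpha:\CC\times\NN\rightrightarrows\NN_U$ with closed graph and nonempty convex values. A regular strategy of the second player is a map $\beta:\CC\times\NN\rightrightarrows\NN_V$ with the same properties. Their sets of \emph{motions} are
\[
 \PP_\alpha=\{(b^*,\eta)\mid \eta^U\in\alpha(b^*,\eta)\},\qquad
 \PP_\beta=\{(b,\eta)\in\CC\times\NN\mid \eta^V\in\beta(b,\eta)\}.
\]
Elements of $\PP_\alpha\cap\PP_\beta$ are called \emph{common motions}.
\end{definition}

Thus $\alpha(p)$ is the set of controls that the strategy prescribes when the process $p$ is observed. Strategies of interest are nonanticipating, but the proofs do not use this. Constant maps are open-loop controls. Any continuous dependence on past states, on an output, or on the opponent's control is also allowed.

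Feedbacks are included as follows. Let $F(t,x)\subset U$ be nonempty sets such that $F(t,\cdot)$ has closed graph and the distance $d_F(t,x,u)$ from $(x,u)$ to this graph is measurable in $t$. Define
\begin{equation}\label{feed}
 \alpha_F(p)=\{\mu\in\NN_U\mid \supp\mu_t\subset F(t,x(p;t))\text{ for a.a. }t\}.
\end{equation}
For example, $F$ may be a single-valued feedback, measurable in $t$ and continuous in $x$.

Now let ${\sf u}:\TT\times\XX\to U$ be an arbitrary function. Call an ordinary process on $[0,T]$ with $x(0)=b^*$ \emph{$\delta$-sampled} if there is a partition $(t_i)$ of mesh at most $\delta$ such that $u={\sf u}(t_i',x_i')$ on $[t_i,t_{i+1})$, where $|t_i'-t_i|+\|x_i'-x(t_i)\|\le\delta$. The next fact is of a standard type \cite{hajek,ks}; it is proved in Section~\ref{rest}.

\begin{proposition}\label{robust}
{\rm a)} The map $\alpha_F$ has closed graph and nonempty convex values.

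{\rm b)} Let the graph of $F$ be the closure of the graph of ${\sf u}$. Then, on each $[0,T]$, every motion of $\alpha_F$ is a limit of $\delta$-sampled processes with $\delta\to0$.
\end{proposition}

Fix regular strategies $(b^*,\alpha)$ and $\beta$. The payoffs they guarantee at the horizon $T$ are
\[
 W^+(T)=\sup_{p\in\PP_\alpha}W(p;T),\qquad W^-(T)=\inf_{p\in\PP_\beta}W(p;T).
\]
We use the Kakutani--Fan--Glicksberg theorem \cite{fan,glick}: a set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has closed graph and nonempty convex values. For processes $p,p'$ put
\begin{equation}\label{mix}
 M(p,p')=\{\zeta\in\NN\mid \zeta^U\in\alpha(p),\ \zeta^V\in\beta(p')\}.
\end{equation}
The map $M$ has closed graph and convex values. They are nonempty because they contain product measures. A fixed point of $\eta\mapsto M((b^*,\eta),(b^*,\eta))$ gives a common motion. Hence $W^-\le W^+$.

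\begin{definition}\label{saddle}
Let $\tau=(\tau_n)$ be an increasing unbounded sequence of positive times. The two strategies form a \emph{uniformly $\tau$-overtaking saddle point} if
\[
 W^+(\tau_n)-W^-(\tau_n)\to0\quad\text{as } n\to\infty .
\]
\end{definition}

Three special cases explain this definition.
\begin{itemize}
\item For open-loop controls $u^*,v^*$, the guarantees can be computed over ordinary deviations, by density. The definition then says that the regret of each player tends to zero along $\tau$. This is the criterion of \cite{kh15} for both players, with the same test sequence.
\item If $|f_0|$ has a summable majorant depending only on $t$, then $W(p;T)$ converges uniformly as $T\to\infty$. For every $\tau$, the definition is then the usual equality $\sup_{\PP_\alpha}W(\cdot;\infty)=\inf_{\PP_\beta}W(\cdot;\infty)$. This covers bounded running payoffs with any positive discount rate.
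\item Take two arbitrary feedbacks, and compute their guarantees over $\delta$-sampled processes in the limit $\delta\to0$ (with any $b\in\CC$ for the second player). If the gap tends to zero along $\tau$, then the strategies from Proposition~\ref{robust}\,b) satisfy the definition. So feedbacks whose optimality withstands small measurement errors are covered, however discontinuous they are.
\end{itemize}

\section{Relations of the minimax principle}

Let $l^\circ(b;d)=\limsup_{y\to b,\,s\downarrow0}\,(l(y+sd)-l(y))/s$. The Clarke gradient $\partial l(b)$ is the subdifferential at $0$ of the finite convex function $l^\circ(b;\cdot)$ \cite{clarke}. By $N^\CC(b)$ we denote the normal cone of convex analysis.

Put $H(x,u,v,\psi,\lambda,t)=\psi f(x,u,v,t)-\lambda f_0(x,u,v,t)$. When $x(\cdot),\psi(\cdot),\lambda$ are clear, we abbreviate $H(x(t),u,v,\psi(t),\lambda,t)$ to $H_t(u,v)$. The minimax principle consists of the relations
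\begin{subequations}\label{mp}
\begin{gather}
 \dot x(t)=\big\langle f(x(t),\cdot,\cdot,t),\eta_t\big\rangle,\label{mx}\\
 -\dot\psi(t)=\Big\langle \frac{\partial H}{\partial x}(x(t),\cdot,\cdot,\psi(t),\lambda,t),\eta_t\Big\rangle,\label{mpsi}\\
 \max_{u'\in U}H_t(u',v)=H_t(u,v)=\min_{v'\in V}H_t(u,v')\qquad\forall (u,v)\in\supp\eta_t,\label{mH}\\
 \lambda\ge0,\qquad \|\psi(0)\|+\lambda=1,\label{mn}
\end{gather}
\end{subequations}
where the first three hold for almost all $t$. The Isaacs condition $\max_u\min_vH=\min_v\max_uH$ is not assumed. Along a solution it follows from \eqref{mH}.

\begin{definition}\label{lim}
Let $p^*=(b^*,\eta^*)$ be a common motion with trajectory $x^*$. A solution $(x^*,\psi^*,\lambda^*)$ of \eqref{mp} with $\eta=\eta^*$ is \emph{$\tau$-limiting} if there exist
\begin{itemize}
\item a subsequence $(\tau'_k)$ of $\tau$;
\item motions $p_k^\alpha\in\PP_\alpha$ and $p_k^\beta\in\PP_\beta$ converging to $p^*$, and controls $\eta_k\in M(p_k^\alpha,p_k^\beta)$ converging to $\eta^*$;
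\item solutions $(x_k,\psi_k,\lambda_k)$ of \eqref{mx}--\eqref{mpsi} with $\eta=\eta_k$, $\lambda_k>0$ and
\begin{equation}\label{zero}
 \psi_k(\tau'_k)=0,
\end{equation}
which converge to $(x^*,\psi^*,\lambda^*)$ uniformly on compact intervals.
\end{itemize}
\end{definition}

For open-loop controls $u^*,v^*$, the set $M$ consists of the single control $(u^*,v^*)$, and we recover the definition of \cite{kh15}. For feedbacks, $\eta_k$ cannot in general be replaced by $\eta^*$ (Example~\ref{ex3}).

Our main result is the following.

\begin{theorem}\label{main}
Let regular strategies $(b^*,\alpha)$ and $\beta$ form a uniformly $\tau$-overtaking saddle point.

Then some common motion $(b^*,\eta^*)$ admits a $\tau$-limiting solution $(x^*,\psi^*,\lambda^*)$ of the minimax principle \eqref{mp} such that
\begin{equation}\label{left}
 \psi^*(0)\in\lambda^*\partial l(b^*)+N^\CC(b^*).
\end{equation}
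The sequences in Definition~\ref{lim} can be chosen so that
\begin{equation}\label{att}
 W(x_k(0),\eta_k;\tau'_k)-W(b^*,\eta^*;\tau'_k)\to0 .
\end{equation}
\end{theorem}

The proof is given in Section~\ref{proof}. Its plan is as follows. We give each player finitely many variations. The second player applies them against $\alpha$ and the first against $\beta$, and apart from these variations the two motions use the same control. We join the motions by a path along which the second player's variations are switched off and the first player's are switched on. Each variation is switched at a speed that reflects its profitability for its owner, so the payoff decreases along the path. The total decrease is at most $W^+-W^-$. Hence at some point of the path no variation is noticeably profitable, and the co-state arc at this point serves both players. The control, the two motions and the path depend on one another, so they are obtained as a fixed point.

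\begin{remark}
If the common motion is unique, the theorem applies to that motion. This is so for open-loop controls, and for single-valued feedbacks continuous in $x$ whose closed-loop equation has a unique solution.
\end{remark}

\begin{remark}
When $V$ is a point and $\alpha$ is open-loop, we obtain a new proof of the main theorem of \cite{kh15} for compact $U$ and convex $\CC$, with the Clarke gradient in \eqref{left}. That paper also allows unbounded control sets and arbitrary closed $\CC$, and uses limiting subgradients. We do not claim these features for games.
\end{remark}

Without the condition at infinity, a much weaker criterion suffices.

\begin{theorem}\label{halk}
Let regular strategies $(b^*,\alpha)$ and $\beta$ satisfy
\begin{equation}\label{weak}
 \limsup_{T\to\infty}\big(W(p';T)-W(p;T)\big)\ge0\qquad\forall p\in\PP_\alpha,\ p'\in\PP_\beta .
\end{equation}
Then some common motion admits a solution of \eqref{mp} satisfying \eqref{left}.
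\end{theorem}

The proof is in Section~\ref{rest}. Condition \eqref{weak} holds if, with respect to relaxed deviations, a common motion is overtaking optimal for one player and weakly overtaking optimal for the other. Weakly overtaking optimality for both is not enough for the conclusion (Example~\ref{ex1}).

\section{Formulae as corollaries of Theorem~\ref{main}}

\subsection{Limiting formulae}

For $\xi\in\XX$ and $\eta\in\NN$, define the matrix $A(\xi,\eta;t)$ and the vector $I(\xi,\eta;T)$ by
\[
 \dot A=\Big\langle\frac{\partial f}{\partial x},\eta_t\Big\rangle A,\quad A|_{t=0}={\rm Id},\qquad
 I(\xi,\eta;T)=\int_0^T\Big\langle\frac{\partial f_0}{\partial x},\eta_t\Big\rangle A(\xi,\eta;t)\,dt ,
\]
where the derivatives are taken along $x(\xi,\eta;\cdot)$. Every solution of \eqref{mx}--\eqref{mpsi} satisfies
\begin{equation}\label{cauchy}
 \psi(t)A(x(0),\eta;t)=\psi(0)+\lambda I(x(0),\eta;t).
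\end{equation}
Put $I_k=I(x_k(0),\eta_k;\tau'_k)$. By \eqref{zero}, $\psi_k(0)=-\lambda_kI_k$. Passing to the limit and using \eqref{mn}, we obtain the following.

\begin{corollary}\label{form}
The solution given by Theorem~\ref{main} satisfies
\begin{align*}
 \text{either}\quad&\lambda^*>0,\quad \psi^*(0)=-\lambda^*\lim_{k\to\infty}I_k,\\
 \text{or}\quad&\lambda^*=0,\quad \|I_k\|\to\infty,\quad\psi^*(0)=-\lim_{k\to\infty}I_k/\|I_k\| .
\end{align*}
\end{corollary}

In the open-loop case, $I_k$ is the gradient of $J(\cdot,(u^*,v^*);\tau'_k)$ at $x_k(0)$, and $x_k(0)\to b^*$. So the two sets of limiting multipliers that \cite{kh15} assigns to the players have a common element, once the sign is reversed for the maximizing player.

\subsection{Examples}

In all three examples $U=V=[-1,1]$, $\CC=\{0\}$ and $l=0$.

\begin{example}[the test sequence must be shared]\label{ex1}
Let $m=1$ and
\[
 (f,f_0)=(u+v,\ u-v)\ \text{ for }t<1,\qquad (f,f_0)=\big(0,\ (x+3)\cos(t-1)\big)\ \text{ for }t\ge1 .
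\]
Let $\bar u,\bar v$ be the means of the controls over $[0,1]$. For $T\ge1$,
\[
 W=\bar u-\bar v+(\bar u+\bar v+3)\sin(T-1).
\]
Take $u^*=v^*=0$. Against $v^*$ we have $W\ge-3$ for all $u$ and $T$, and $u^*$ attains $-3$ when $\sin(T-1)=-1$. Against $u^*$ we have $W\le3$, and $v^*$ attains $3$ when $\sin(T-1)=1$. Each player thus has zero regret along a suitable test sequence, and cannot gain by changing the control or the sequence. This is a test Nash equilibrium, as proposed in \cite{kh15}.

For $t<1$ we have $H=(\psi-\lambda)u+(\psi+\lambda)v$. Relation \eqref{mH} at $(0,0)$ forces $\psi=\lambda=0$. Hence there is no common co-state arc, limiting or not.
\end{example}

\begin{remark}
Here the first player counts the payoff as $-3$ and the second as $3$. Such a disagreement is necessary for the failure. Let $p^*$ be a common motion of regular strategies such that
\[
 w_1=\liminf_{T\to\infty} W(p^*;T)=\liminf_{T\to\infty} W^-(T),\qquad w_2=\limsup_{T\to\infty} W(p^*;T)=\limsup_{T\to\infty} W^+(T)
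\]
are finite. If $w_1=w_2$, then $W^+(T)-W^-(T)\to0$, and Theorem~\ref{main} applies for every $\tau$.
\end{remark}

\begin{example}[the values of a strategy must be convex]\label{ex2}
Let $m=2$. Let $f$ equal $(u,0)$ on $[0,1)$, $(0,v)$ on $[1,2)$, $(0,0)$ on $[2,3)$, and $(u,v)$ afterwards. Let $f_0=x_2^2+x_1x_2$ on $[2,3)$ and $f_0=0$ elsewhere. The first player uses $u\equiv0$. The second uses $v=0$ outside $[1,2)$ and the constant $v=\operatorname{sign}x_1(1)$ on $[1,2)$; if $x_1(1)=0$, both constants $\pm1$ are allowed. This strategy is nonanticipating and has closed graph.

For $T\ge3$ we have $W=x_2^2(2)\le1$ on $\PP_\alpha$ and $W=1+|x_1(1)|\ge1$ on $\PP_\beta$, so the gap is zero. There are two common motions, with $x_2(2)=\pm1$. For either of them, \eqref{mH} gives $\psi=0$ on $[3,\infty)$. Then \eqref{mpsi} gives $\psi_1=\mp\lambda$ on $[0,2]$, while \eqref{mH} requires $\psi_1=0$ on $[0,1]$. Thus $\lambda=0$ and $\psi\equiv0$, contrary to \eqref{mn}.
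\end{example}

\begin{example}[for feedbacks the control cannot be frozen]\label{ex3}
Let $m=1$, $q(t,x)=x^2e^{-(t-1)x^2}$, and
\[
 (f,f_0)=(u,\,-u)\ \text{ for }t<1,\qquad (f,f_0)=\big(0,\ xu+q(t,x)v-uv\big)\ \text{ for }t\ge1 .
\]
All processes satisfy $|x|\le1$. Let both players use the zero control for $t<1$, and the feedbacks $u=q(t,x)$, $v=x$ afterwards. Put $S=T-1>0$. Then $W=0$ on $\PP_\alpha$. On $\PP_\beta$, with $x=x(1)$, we have $W=-xe^{-Sx^2}\ge-S^{-1/2}$. So we have a uniformly $\tau$-overtaking saddle point for every $\tau$.

The only common motion is $x=u=v=0$, and \eqref{mp} gives $\psi\equiv-\lambda\ne0$. Under the zero controls, $f=f_0=0$ for all $x$, so every solution of \eqref{mpsi} with \eqref{zero} vanishes identically. Therefore $\eta_k=\eta^*$ is impossible in Definition~\ref{lim}. A correct choice for large $T$ is $x_k\equiv S^{-1/2}$, $u\equiv0$, and $v=\frac e2S^{-1/2}$ for $t\ge1$. It gives $I_k=1$.
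\end{example}

\subsection{Applicability of the classical conditions}\label{appl}

A dominating discount makes the condition at infinity explicit. No derivatives of the strategies occur in the hypothesis or in the formula.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, let the integrand of $I(\xi,\eta;\cdot)$ have a summable majorant common to all $\xi$ near $b^*$ and all $\eta\in M(p,p')$ with $p\in\PP_\alpha$, $p'\in\PP_\beta$. Then the solution given by the theorem has $\lambda^*>0$ and satisfies the Aseev--Kryazhimskii formula
\[
 \psi^*(T)=-\lambda^*\int_T^\infty\Big\langle\frac{\partial f_0}{\partial x}(x^*(t),\cdot,\cdot,t),\eta^*_t\Big\rangle A(b^*,\eta^*;t)\,dt\;A^{-1}(b^*,\eta^*;T).
\]
\end{corollary}

Indeed, $I(x_k(0),\eta_k;T)\to I(b^*,\eta^*;T)$ for each $T$, and the tails are uniformly small. Hence $I_k\to I(b^*,\eta^*;\infty)$, and it remains to use Corollary~\ref{form} and \eqref{cauchy}.

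The Bolza term yields the shadow price interpretation.

\begin{corollary}
Let $|f_0|$ have a summable majorant depending only on $t$, let $b^*\in\operatorname{int}\CC$, and let $\mathcal V:\XX\to\RR$ be locally Lipschitz continuous. Suppose that regular strategies satisfy $J(b,\eta;\infty)\ge\mathcal V(b)$ on $\PP_\beta$ and $J(b^*,\eta;\infty)\le\mathcal V(b^*)$ on $\PP_\alpha$. Then, for every $\tau$, some common motion admits a $\tau$-limiting solution of \eqref{mp} with $\lambda^*>0$ and $-\psi^*(0)\in\lambda^*\partial\mathcal V(b^*)$.
\end{corollary}

This is Theorem~\ref{main} with $l=-\mathcal V$ and $N^\CC(b^*)=\{0\}$.

The last corollary is an analogue of Michel's condition \cite{michel}. Because the arc is common, neither player has to control all directions alone.

\begin{corollary}
Let $(x^*,\psi^*,\lambda^*)$ and $\eta^*$ be given by Theorem~\ref{main} or Theorem~\ref{halk}. Suppose there is $r>0$ such that, for almost every $t$ and some $(u,v)\in\supp\eta^*_t$, the convex hull of
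\[
 \{f(x^*(t),u',v,t)-f(x^*(t),u,v',t)\mid u'\in U,\ v'\in V\}
\]
contains the ball of radius $r$ about $0$. Then $\lambda^*>0$ and, for almost all $t$,
\[
 \|\psi^*(t)\|\le\frac{2\lambda^*}{r}\max_{U\times V}|f_0(x^*(t),\cdot,\cdot,t)| .
\]
In particular, $\psi^*(t)\to0$ if the running payoff is bounded and discounted at any positive rate.
\end{corollary}

The estimate follows from $H_t(u',v)\le H_t(u,v')$. If $\lambda^*=0$, it gives $\psi^*\equiv0$, contrary to \eqref{mn}.

\section{Proof of Theorem~\ref{main}}\label{proof}

We repeatedly use the following continuous dependence property.

\smallskip\noindent
(C) \emph{Fix $\theta\ge0$. The solution $(x,\psi)$ of \eqref{mx}--\eqref{mpsi}, and the integral of $f_0$ along it, depend continuously on $(x(\theta),\psi(\theta),\lambda,\eta)$, uniformly on compact intervals.}
\smallskip

To check this, take convergent data. By the Gronwall inequality and the Arzel\`a--Ascoli theorem, every subsequence of solutions has a locally uniformly convergent subsequence. Along it, the integrands converge in $L^1([0,T];C(U\times V))$ by dominated convergence, so we may pass to the limit in the integral equations. The limit is unique, because \eqref{mx} is locally Lipschitz in $x$ and \eqref{mpsi} is linear in $\psi$.

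\subsection{Step 1: Choosing the variations}

Fix countable dense subsets of $U$, $V$ and $\CC$. For each natural $N$, fix a countable uniformly dense subset of the continuous functions $\varphi:\TT\times U\times V\to[0,1]$ that vanish for $t\ge N$. Below, $u',v',c$ and $\varphi$ run over these sets.

A \emph{variation} consists of a sign $\sigma$, a vector $d\in\XX$, a number $\ell$, and an operator $D$ that maps $\eta$ to a family of signed measures. There are three types.
\begin{itemize}
\item[(i)] $\sigma=1$, $d=0$, $\ell=0$, and
$\langle g,(D\eta)_t\rangle=\int\varphi(t,u,v)\,[g(u',v)-g(u,v)]\,\eta_t(du,dv)$.
\item[(ii)] $\sigma=-1$, $d=0$, $\ell=0$, and
$\langle g,(D\eta)_t\rangle=\int\varphi(t,u,v)\,[g(u,v')-g(u,v)]\,\eta_t(du,dv)$.
\item[(iii)] $\sigma=1$, $d=c-b^*$, $\ell$ is a rational number greater than $l^\circ(b^*;d)$, and $D=0$.
\end{itemize}
Types (i) and (iii) belong to the first player, and type (ii) to the second. Enumerate all variations as $(\sigma_j,d_j,\ell_j,D_j)$, $j=1,2,\dots$. Choose $\theta_k>0$ so that the functions $\varphi$ of the first $k$ variations vanish for $t\ge\theta_k$.

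Fix $k$. For $a\in[0,1/k]^k$ and $\eta\in\NN$, put
\begin{gather*}
 b[a]=b^*+\sum_{j\le k}a_jd_j,\qquad \eta[a]=\eta+\sum_{j\le k}a_jD_j\eta,\\
 \Phi(\eta,a;T)=l(b^*)+\sum_{j\le k}a_j\ell_j+J(b[a],\eta[a];T).
\end{gather*}
Since $\sum a_j\le1$, the pair $(b[a],\eta[a])$ is a process. It depends continuously on $(\eta,a)$, and $\eta[a]_t=\eta_t$ for $t\ge\theta_k$. Adding the terms $a_jd_j$ one at a time and using the definition of $l^\circ$, we obtain, for all sufficiently small $a$,
\begin{equation}\label{major}
 l(b[a])\le l(b^*)+\sum_{j\le k}a_j\ell_j .
\end{equation}

Define the \emph{gain} from the $j$-th variation by
\[
 G_j(x,\psi,\lambda,\eta)=\sigma_j\Big(\psi(0)d_j-\lambda\ell_j+\int_0^\infty\langle H_t,(D_j\eta)_t\rangle\,dt\Big).
\]
The integral is in fact over a bounded interval. Thus $G_j$ is continuous with respect to locally uniform convergence of $(x,\psi)$ and convergence of $(\lambda,\eta)$. It is linear in $(\psi,\lambda)$.

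The right-hand side of \eqref{mx} with the control $\eta[a]$ is affine in $a$ and makes sense for all $a\in\RR^k$. Hence $\tilde x=x(b[a],\eta[a];\cdot)$ and $\Phi$ are continuously differentiable in $a$. The function $y_j=\partial\tilde x/\partial a_j$ solves
\[
 \dot y_j=\Big\langle\frac{\partial f}{\partial x},\eta[a]_t\Big\rangle y_j+\langle f,(D_j\eta)_t\rangle,\qquad y_j(0)=d_j .
\]
For any solution $(\tilde\psi,\lambda)$ of \eqref{mpsi} along $(\tilde x,\eta[a])$, we therefore have
\[
 \frac{d}{dt}(\tilde\psi y_j)=\lambda\Big\langle\frac{\partial f_0}{\partial x},\eta[a]_t\Big\rangle y_j+\tilde\psi\,\langle f,(D_j\eta)_t\rangle .
\]
Integration gives, for $T\ge\theta_k$ and $j\le k$,
\begin{equation}\label{deriv}
 \lambda\frac{\partial\Phi}{\partial a_j}(\eta,a;T)-\tilde\psi(T)y_j(T)=-\sigma_jG_j(\tilde x,\tilde\psi,\lambda,\eta).
\end{equation}
Here $\lambda$ and $\tilde\psi(T)$ are arbitrary. So (C) shows that $\partial\Phi/\partial a_j$ and $y_j(T)$ are jointly continuous in $(\eta,a)\in\NN\times[0,1/k]^k$.

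\subsection{Step 2: Coupling two motions}

For $h\in\RR^k$ write $h=h^\one+h^\two$, where $h^\one$ keeps the coordinates with $\sigma_j=1$ and $h^\two$ keeps those with $\sigma_j=-1$. Let $\delta\in(0,1/k^2]$ be so small that
\begin{equation}\label{small}
 \text{\eqref{major} holds and }\ \|b[a]-b^*\|\le1/k\ \text{ for all }a\in[0,\delta]^k .
\end{equation}
For $\eta\in\NN$ and $h\in[0,\delta]^k$, define
\[
 p^\alpha=(b^*,\eta[h^\two]),\qquad p^\beta=(b[h^\one],\eta[h^\one]),\qquad \Gamma(\eta,h)=M(p^\alpha,p^\beta).
\]
Like $M$, the map $\Gamma$ has closed graph and nonempty convex values.

The second player's variations preserve the $U$-marginal, and the first player's variations preserve the $V$-marginal. Hence, if $\eta\in\Gamma(\eta,h)$, then
\[
 \eta[h^\two]^U=\eta^U\in\alpha(p^\alpha),\qquad \eta[h^\one]^V=\eta^V\in\beta(p^\beta).
\]
This means that $p^\alpha\in\PP_\alpha$ and $p^\beta\in\PP_\beta$. Using \eqref{major}, we obtain for such $(\eta,h)$ and every $T$
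\begin{equation}\label{ends}
\begin{aligned}
 \Phi(\eta,h^\two;T)&=W(p^\alpha;T)\le W^+(T),\\
 \Phi(\eta,h^\one;T)&\ge W(p^\beta;T)\ge W^-(T).
\end{aligned}
\end{equation}

\subsection{Step 3: Backtracking}

Let $\eta\in\NN$ and $a\in[0,1/k]^k$, and let $\pi\in\XX$, $\lambda\ge0$ satisfy $\|\pi\|+\lambda=1$. Let $(\tilde x,\tilde\psi)$ solve \eqref{mx}--\eqref{mpsi} with the control $\eta[a]$ and the initial value $(b[a],\pi)$. Let $(x,\psi)$ solve the same system with the control $\eta$ and the condition $(x,\psi)(\theta_k)=(\tilde x,\tilde\psi)(\theta_k)$. The two solutions coincide on $[\theta_k,\infty)$. Consequently, the quantity
\begin{equation}\label{back}
 \|x(0)-b^*\|+\|\psi(0)-\pi\|+\big|W(x(0),\eta;T)-\Phi(\eta,a;T)\big|
\end{equation}
does not depend on $T\ge\theta_k$. By (C), it is a continuous function of $(\eta,a,\pi,\lambda)$ on a compact set, and it vanishes for $a=0$.

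We can therefore fix $\delta=\delta_k\in(0,1/k^2]$ such that \eqref{small} holds and \eqref{back} is at most $1/k$ for all $a\in[0,\delta_k]^k$ and all $\eta,\pi,\lambda$. Note that $\delta_k$ does not depend on the horizon.

\subsection{Step 4: The approximate minimax principle}

By Definition~\ref{saddle}, we can choose a subsequence $(\tau'_k)$ of $\tau$ with
\[
 \tau'_k\ge\theta_k,\qquad W^+(\tau'_k)-W^-(\tau'_k)\le\frac{\delta_k}{4k^2}.
\]
Apply Lemma~A of the Appendix with $K=\NN$, $\delta=\delta_k$, the map $\Gamma$, and the function $\Phi(\cdot,\cdot;\tau'_k)$. It gives a control $\eta_k$ and points $h_k,a_k\in[0,\delta_k]^k$ with $\eta_k\in\Gamma(\eta_k,h_k)$. Let $p^\alpha_k\in\PP_\alpha$ and $p^\beta_k\in\PP_\beta$ be the corresponding motions, so that $\eta_k\in M(p^\alpha_k,p^\beta_k)$. By the lemma and \eqref{ends},
\begin{equation}\label{level}
 W^-(\tau'_k)\le\Phi(\eta_k,a_k;\tau'_k)\le W^+(\tau'_k),
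\end{equation}
and the numbers $\omega_j(\eta_k,a_k)$ of the lemma are at most $1/(2k)<1$. Hence
\begin{equation}\label{grad}
 -\sigma_j\frac{\partial\Phi}{\partial a_j}(\eta_k,a_k;\tau'_k)\le\frac1k,\qquad j\le k .
\end{equation}

Let $\tilde x_k=x(b[a_k],\eta_k[a_k];\cdot)$. Solve \eqref{mpsi} along $(\tilde x_k,\eta_k[a_k])$ with $\lambda=1$ and $\psi(\tau'_k)=0$. Multiply this solution by $\lambda_k=(1+\|\psi(0)\|)^{-1}\in(0,1]$, and call the result $\tilde\psi_k$. By \eqref{deriv} and \eqref{grad},
\begin{equation}\label{approx}
 \|\tilde\psi_k(0)\|+\lambda_k=1,\qquad G_j(\tilde x_k,\tilde\psi_k,\lambda_k,\eta_k)\le\frac1k\quad\text{for all } j\le k .
\end{equation}

\subsection{Step 5: Passing to the limit}

By compactness, we may pass to a subsequence of indices $k$ along which $\eta_k\to\eta^*$ and $(\tilde\psi_k(0),\lambda_k)\to(\pi^*,\lambda^*)$. For $a\in[0,\delta_k]^k$, the measure $\eta_k[a]_t-(\eta_k)_t$ has total variation at most $2k\delta_k\le2/k$. Together with \eqref{small}, this shows that $p^\alpha_k$, $p^\beta_k$ and $(b[a_k],\eta_k[a_k])$ all converge to $p^*=(b^*,\eta^*)$. The sets $\PP_\alpha$ and $\PP_\beta$ are closed in $\CC\times\NN$, so $p^*$ is a common motion.

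By (C), $(\tilde x_k,\tilde\psi_k)$ converges to the solution $(x^*,\psi^*)$ of \eqref{mx}--\eqref{mpsi} with $\eta=\eta^*$, $\lambda=\lambda^*$ and the initial value $(b^*,\pi^*)$. From \eqref{approx} we obtain \eqref{mn} and
\begin{equation}\label{gains}
 G_j(x^*,\psi^*,\lambda^*,\eta^*)\le0\qquad\text{for all } j .
\end{equation}

For variations of type (i), \eqref{gains} reads
\[
 \int_0^\infty\!\!\int\varphi(t,u,v)\,[H_t(u',v)-H_t(u,v)]\,\eta^*_t(du,dv)\,dt\le0 .
\]
By density, this holds for every continuous compactly supported $\varphi\ge0$. So the bracket is nonpositive almost everywhere with respect to $\eta^*_t(du,dv)\,dt$, for each $u'$ in a countable dense set. Since $H_t$ is continuous, the first equality in \eqref{mH} follows. Variations of type (ii) give the second equality in the same way.

Variations of type (iii) give $\psi^*(0)(c-b^*)\le\lambda^*l^\circ(b^*;c-b^*)$ for all $c\in\CC$. Thus $b^*$ minimizes the finite convex function $c\mapsto\lambda^*l^\circ(b^*;c-b^*)-\psi^*(0)(c-b^*)$ over $\CC$. This is \eqref{left}.

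Finally, let $(x_k,\psi_k)$ be obtained from $(\tilde x_k,\tilde\psi_k)$ as in Step~3. It solves \eqref{mx}--\eqref{mpsi} with the control $\eta_k$. Since $\tau'_k\ge\theta_k$, we have $\psi_k(\tau'_k)=\tilde\psi_k(\tau'_k)=0$. The bound on \eqref{back} gives $(x_k(0),\psi_k(0))\to(b^*,\pi^*)$. By (C), $(x_k,\psi_k)\to(x^*,\psi^*)$ uniformly on compact intervals. So the solution is $\tau$-limiting.

The number $W(p^*;\tau'_k)$ lies between $W^-(\tau'_k)$ and $W^+(\tau'_k)$. Together with \eqref{level} and the bound on \eqref{back}, this gives \eqref{att}. \hfill$\Box$

\section{Proofs of Theorem~\ref{halk} and Proposition~\ref{robust}}\label{rest}

\begin{proof}[Proof of Theorem~\ref{halk}]
Steps 1 and 2 do not use optimality, and we keep their notation. Fix $k$ and put $\theta=\theta_k$. Consider solutions of \eqref{mx}--\eqref{mpsi} with $x(0)=b^*$, $\lambda\ge0$ and $\|\psi(\theta)\|^2+\lambda^2=1$. None of them has $(\psi(0),\lambda)=0$. By (C) and compactness, there is $\kappa>0$ such that $\|\psi(0)\|+\lambda\ge\kappa$ for all of them and all $\eta$. Put $\varepsilon=\kappa/(2k)$ and
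\[
 E(\eta,a)=\big(x(b[a],\eta[a];\theta),\ \Phi(\eta,a;\theta)\big)\in\RR^{m+1},\qquad E_j(\eta)=\sigma_j\frac{\partial E}{\partial a_j}(\eta,0).
\]
The derivatives $\partial E/\partial a_j$ are uniformly continuous in $(\eta,a)$. Hence we can choose $\delta=\delta_k\le1/k^2$ satisfying \eqref{small} such that, for all $\eta$ and all $h$ in the simplex $\Sigma=\{h\ge0\mid\sum_jh_j\le\delta\}$,
\begin{equation}\label{lin}
 \Big\|E(\eta,h^\one)-E(\eta,h^\two)-\sum_{j\le k}h_jE_j(\eta)\Big\|\le\varepsilon\delta .
\end{equation}
Write $E(\eta,h^\one)-E(\eta,h^\two)=(y,y_0)$ with $y\in\XX$, and put
\[
 w=w(\eta,h)=\big(y,\ \max\{0,y_0+\varepsilon\delta\}\big).
\]
The self-map
\[
 (\eta,h)\ \mapsto\ \Gamma(\eta,h)\times\operatorname*{Argmin}_{h'\in\Sigma}\ w(\eta,h)\cdot\sum_{j\le k}h'_jE_j(\eta)
\]
of $\NN\times\Sigma$ has closed graph and nonempty convex values. Let $(\eta,h)$ be a fixed point. By Step~2, $p^\alpha\in\PP_\alpha$ and $p^\beta\in\PP_\beta$.

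Suppose $w=0$. Then these two motions have the same state at time $\theta$ and the same control afterwards. By \eqref{ends}, $W(p^\beta;T)-W(p^\alpha;T)\le y_0\le-\varepsilon\delta$ for all $T\ge\theta$. This contradicts \eqref{weak}.

So $w\ne0$. By \eqref{lin} and the minimality of $h$, for each $j\le k$,
\[
 0<\|w\|^2=w\cdot(y,y_0+\varepsilon\delta)\le w\cdot\sum_{i\le k}h_iE_i(\eta)+2\varepsilon\delta\|w\|\le\delta\,w\cdot E_j(\eta)+2\varepsilon\delta\|w\| .
\]
Let $\tilde x_k=x(b^*,\eta;\cdot)$, and solve \eqref{mpsi} along $(\tilde x_k,\eta)$ with $(-\psi(\theta),\lambda)=w/\|w\|$. Then $\lambda\ge0$, and \eqref{deriv} with $a=0$ gives
\[
 G_j(\tilde x_k,\psi,\lambda,\eta)=-\frac{w\cdot E_j(\eta)}{\|w\|}\le2\varepsilon .
\]
Dividing $(\psi,\lambda)$ by $\|\psi(0)\|+\lambda\ge\kappa$, we obtain \eqref{approx} with $\eta_k=\eta$ and $a_k=0$. Step~5, up to and including the proof of \eqref{left}, now applies without change.
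\end{proof}

\begin{proof}[Proof of Proposition~\ref{robust}]
a) The function $d_F$ is bounded by the diameter of $U$, measurable in $t$, and Lipschitz continuous in $(x,u)$. The inclusion $\mu\in\alpha_F(p)$ means that
\[
 \int_0^T\langle d_F(t,x(p;t),\cdot),\mu_t\rangle\,dt=0\qquad\forall T>0 .
\]
The left-hand side is continuous in $(p,\mu)$ and affine in $\mu$. So the graph is closed and the values are convex. They are nonempty by the measurable selection theorem.

b) The graph of $F$ is closed, so $d_F$ is lower semicontinuous and a) applies. Let $(b^*,\eta)$ be a motion with trajectory $x$. Split $[0,T]$ into $N$ equal intervals. Let $O_i$ be the open $1/N$-neighbourhood in $\TT\times\XX$ of the graph of $x$ over the $i$-th interval. The mean of $\eta_t$ over this interval is supported in the closure of ${\sf u}(O_i)\times V$. Approximate it within $1/N$, in the Kantorovich metric, by a finitely supported probability measure on ${\sf u}(O_i)\times V$. Use the atoms of this measure one after another, for times proportional to their masses.

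As $N\to\infty$, the resulting piecewise constant controls converge to $\eta$ on $[0,T]$. It suffices to check this on Lipschitz functions of $(t,u,v)$, for which it is immediate. Hence their trajectories converge uniformly to $x$. Every value of $u$ used on the $i$-th interval is a value of ${\sf u}$ on $O_i$. So these processes are $\delta_N$-sampled with $\delta_N\to0$.
\end{proof}

\section*{Appendix: a mean value inequality with a fixed point}

When $K$ is a point, the next lemma is a variant of the two-set mean value inequality of \cite{cl}. The variable $\eta$ allows the function itself to depend on the ends of the path.

\begin{lemmaA}
Let $K$ be a nonempty compact convex metrizable subset of a Hausdorff locally convex space. Let $Q=[0,\delta]^k$ and $\sigma_1,\dots,\sigma_k\in\{-1,1\}$, and define $h^\one,h^\two$ as in Step~2. Let $\Gamma:K\times Q\rightrightarrows K$ have closed graph and nonempty convex values. Let $\Phi:K\times\RR^k\to\RR$ be differentiable in $a\in\RR^k$, with gradient continuous on $K\times Q$. Put
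\[
 \omega_j(\eta,a)=\min\Big\{1,\ \max\Big\{0,\ -\sigma_j\frac{\partial\Phi}{\partial a_j}(\eta,a)\Big\}\Big\}.
\]
Then there exist $\eta\in K$ and $h,a\in Q$ such that $\eta\in\Gamma(\eta,h)$ and
\[
 \Phi(\eta,h^\one)\le\Phi(\eta,a)\le\Phi(\eta,h^\two),\qquad
 \delta\sum_{j\le k}\omega_j^2(\eta,a)\le\Phi(\eta,h^\two)-\Phi(\eta,h^\one).
\]
\end{lemmaA}

\begin{proof}
Let $Z$ be the set of paths $z:[0,1]\to\RR^k$ with $z(0)=0$ whose coordinates are nondecreasing and $\delta$-Lipschitz. It is a compact convex subset of $C([0,1];\RR^k)$. For $z\in Z$, put
\[
 a_z(s)=z(s)^\one+\big(z(1)-z(s)\big)^\two\in Q .
\]
This path runs from $z(1)^\two$ to $z(1)^\one$. Define
\[
 \Lambda(\eta,z)(s)=\delta\int_0^s\omega\big(\eta,a_z(r)\big)\,dr .
\]
Since $\omega$ is uniformly continuous with values in $[0,1]^k$, $\Lambda$ is a continuous map from $K\times Z$ to $Z$. By the Kakutani--Fan--Glicksberg theorem, the map
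\[
 (\eta,z)\mapsto\Gamma(\eta,z(1))\times\{\Lambda(\eta,z)\}
\]
has a fixed point $(\eta,z)$. Put $h=z(1)$. Then $\eta\in\Gamma(\eta,h)$.

The path $a_z$ is continuously differentiable, and its $j$-th coordinate has derivative $\sigma_j\delta\,\omega_j(\eta,a_z(s))$. Whenever $\omega_j>0$, we have $-\sigma_j\,\partial\Phi/\partial a_j\ge\omega_j$. Therefore
\[
 \frac{d}{ds}\Phi\big(\eta,a_z(s)\big)=\delta\sum_{j\le k}\sigma_j\frac{\partial\Phi}{\partial a_j}\,\omega_j\le-\delta\sum_{j\le k}\omega_j^2\big(\eta,a_z(s)\big)\le0 .
\]
Take $a=a_z(s)$ for an $s$ at which the last sum is smallest. The first claim follows from monotonicity along the path, and the second from integration over $[0,1]$.
\end{proof}

\end{document}
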